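# Physics-informed regression with rough coefficients: the optimal convergence exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression in $H^s(\Omega)$, $\Omega\subset\mathbb R^d$, when the target approximately solves a linear partial differential equation with variable coefficients. The physics-informed kernel estimator is known to converge at least at the Sobolev rate $n^{-2s/(2s+d)}$. We determine how much faster it is guaranteed to be, as a function of the smoothness of the coefficients. Let the equation have order $m$ and $C^\beta$ coefficients, and let it either be an evolution equation of order $k$ in time or have a nonvanishing leading part ($k=m$). For small modeling errors, the risk is at most $n^{-2s/(2s+d-1+\theta)+o(1)}$, where $\theta=\min(1,m/(k+\beta))$. No ellipticity, hyperbolicity or boundary condition is assumed, and the bound extends to every size of the modeling error. No estimator has a better exponent over the class when complex coefficients are allowed, and the same holds for real coefficients in an explicit range of parameters. For $d\ge4$, this remains true when the equation holds exactly.

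## 1 Introduction

**Physics-informed kernel regression.** A common way to use a physical law in a learning problem is to penalize its residual (Raissi et al., 2019). We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying $Y=f^\star(X)+\varepsilon$, with $X\in\Omega$. We are told that $\mathscr Df^\star$ is small for a known operator $\mathscr D=\sum_{|\alpha|\le m}p_\alpha\partial^\alpha$. The estimator under study is

$$
\hat f_n=\operatorname*{argmin}_{f\in H^s(\Omega)}\ \frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\lambda\|f\|_{H^s(\Omega)}^2+\mu\|\mathscr Df\|_{L^2(\Omega)}^2 . \tag{1}
$$

Doumèche et al. (2024a) proved that (1) is a kernel method whenever the $p_\alpha$ are bounded. Their Theorem 4.3 bounds its risk in terms of the effective dimension of the kernel. From it they obtained the rate $n^{-2s/(2s+d)}\log^3n$ for a general operator, and a faster rate for $\mathscr D=d/dx$ in dimension one.

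**Variable coefficients.** Solutions of one equation in $d$ variables are typically described by data in $d-1$ variables, so the law should save one dimension. Doumèche (2026) confirmed this for classes of elliptic and hyperbolic equations with constant coefficients. In a heterogeneous medium, the coefficients vary and have limited smoothness, and the equation may degenerate or change type. We ask how much of the saved dimension survives.

**Contributions.** We show that, in the worst case, the estimator behaves as in dimension

$$
d-1+\min\Big(1,\frac{m}{k+\beta}\Big).
$$

Section 3 bounds the number of independent approximate solutions below a given frequency. Section 4 turns this count into an explicit convergence rate, valid for every modeling error (Theorem 4.2), and proves a lower bound over all estimators (Theorem 4.3). Coefficients of different orders may have different regularities. Section 5 gives examples. For instance, every second-order equation with Lipschitz coefficients and a nonvanishing leading part saves at least one third of a dimension.

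## 2 Related works

**Rates for physics-informed estimators.** Doumèche et al. (2024b) evaluate the effective dimension numerically. The closest result to ours is due to Doumèche (2026). He obtains minimax rates, up to logarithms, for constant-coefficient equations that are either hyperbolic of order at most two or elliptic of order greater than $d/2$. For those equations his bounds are more precise than ours. For parabolic equations and for variable coefficients he proves only a lower bound. Gogolashvili (2026) obtains minimax rates when the kernel and the physical operator have a common eigenbasis. Arnone et al. (2022) treat planar elliptic problems with known boundary values, and Brogat-Motte et al. (2026) use noisy observations of derivatives. Our statistical step adapts the exchangeability argument of Mourtada and Rosasco (2022) to the second-order effective dimension, a quantity used by Hsu et al. (2014).

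**Counting in phase space.** Estimating eigenvalues by cutting phase space into boxes, and bending the boxes with canonical transformations, is an idea of Fefferman and Phong (see Fefferman, 1983). Zielinski (1998, 2007) studies eigenvalue counts for self-adjoint operators with irregular coefficients or degenerate symbols. Our main analytic tool, Proposition B.1, is an induction on scales in this tradition. Its geometric input is a simple form of the regular stratifications of Kurdyka and Pawłucki (1997).

**Localized solutions.** Our lower bound uses approximate solutions generated by Hörmander's (1960) bracket condition, as in Kannai (1971) and Dencker et al. (2004). We make them exact with a cascade of increasing frequencies, a device that goes back to the non-uniqueness examples of Cohen (1960) and Pliś (1961).

## 3 Counting approximate solutions

From now on, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $d\ge2$, and $1\le k\le m\le s$ are integers with $s>d/2$. Functions, coefficients and responses take values in $\mathbb K=\mathbb R$ or $\mathbb C$. A norm without subscript is an $L^2$ norm or an operator norm.

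For $\beta>0$, $C^\beta$ consists of restrictions to $\Omega$ of functions on $\mathbb R^d$ with bounded derivatives up to order $\lceil\beta\rceil-1$, the last ones being Hölder of exponent $\beta-\lceil\beta\rceil+1$. Thus $\beta=1$ means Lipschitz. For $\beta=0$ we take bounded measurable functions.

**Definition 3.1 (Operators of index $k$).** A multi-index $\gamma$ is *extremal* for $\mathscr D$ if $p_\alpha\equiv0$ whenever $\alpha\ge\gamma$ componentwise and $\alpha\ne\gamma$. Given $\beta_0,\dots,\beta_m\ge0$ and $A\ge1$, the class $\mathfrak D$ consists of the operators $\mathscr D=\sum_{|\alpha|\le m}p_\alpha\partial^\alpha$ such that:

1. $\|p_\alpha\|_{C^{\beta_{|\alpha|}}}\le A$ for every $\alpha$;
2. for each $x\in\Omega$, some extremal $\gamma$ with $|\gamma|=k$ satisfies $|p_\gamma(x)|\ge1$.

The *roughness exponent* of the class is

$$
\theta=\min\Big(1,\ \max_{1\le j\le m}\frac{j}{k+\beta_j}\Big).
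$$

For $k=m$, the second condition says that the leading part does not vanish. It also holds for every evolution operator $\partial_1^k+\sum_{\alpha_1<k}p_\alpha\partial^\alpha$, whatever the signs of the coefficients.

**Theorem 3.2 (Number of approximate solutions).** Let $\mathscr D\in\mathfrak D$ and $R,\Lambda\ge1$. Let $V$ be a subspace of $H^s(\Omega)$ on which

$$
\|f\|_{H^s(\Omega)}\le R^s\|f\|\qquad\text{and}\qquad\|\mathscr Df\|\le\Lambda^k\|f\| .
$$

Then, for every $\eta>0$,

$$
\dim V\le C\,R^{d-1+\eta}\big(R^\theta+\min(\Lambda,R)\big),
$$

where $C$ depends only on $\eta$, $\Omega$, $s$ and the parameters of $\mathfrak D$.

*Proof sketch.* On a ball of radius $1/\Lambda$, replace the coefficients by Taylor polynomials. The terms of order $j$ change by $\Lambda^{-\beta_j}R^j$, which is at most $\Lambda^k$ when $\theta<1$ and $\Lambda\ge R^\theta$. For the resulting smooth operator, $V$ occupies essentially a fraction $\Lambda/R$ of the available phase space. To prove this, we show that $V$ concentrates near a few hypersurfaces, straighten them, magnify their neighborhoods, and repeat. The operator cannot become negligible during this process, because its $k$-fold commutator with the coordinate functions is a multiple of $p_\gamma$. Appendices B and C contain the full argument.

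## 4 Convergence rates

We assume that $\mathbb E(\varepsilon\mid X)=0$, that $\mathbb E(|\varepsilon|^2\mid X)\le\sigma^2$, and that $X$ has a density bounded by $\kappa\ge1$. The results hold for any Hilbert norm equivalent to that of $H^s(\Omega)$. They therefore cover the periodic formulation of Doumèche et al. (2024a), which corresponds to the norm of the minimal periodic extension.

### 4.1 Risk and effective dimension

Let $a_1\ge a_2\ge\dots$ be the eigenvalues, on $L^2(\mathbb P_X)$, of the kernel whose squared norm is the penalty in (1). Set

$$
\mathscr N_2(\lambda,\mu)=\sum_i\min(1,a_i^2).
$$

This is at most twice the usual effective dimension $\sum_ia_i/(1+a_i)$. Using the smaller quantity avoids extra conditions relating $s$, $k$ and $d$.

**Proposition 4.1 (Risk bound).** Let $\mathscr D$ have bounded coefficients, and let $\lambda\ge1/n$ and $\mu\ge0$. There is $C$, depending only on $\Omega$ and $s$, such that

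$$
\mathbb E\int_\Omega|\hat f_n-f^\star|^2d\mathbb P_X\le C\Big(\lambda\|f^\star\|_{H^s(\Omega)}^2+\mu\|\mathscr Df^\star\|^2+\frac{\sigma^2\mathscr N_2(\lambda,\mu)}n\Big).
$$

### 4.2 The rate of the estimator

For $\delta\ge0$, let $\mathscr F(\mathscr D,\delta)=\{f:\|f\|_{H^s(\Omega)}\le1,\ \|\mathscr Df\|\le\delta\}$, and put

$$
\rho_n(\theta,\delta)=\max\Big\{n^{-\frac{2s}{2s+d-1+\theta}},\ \min\Big\{n^{-\frac{2s}{2s+d}},\ \Big(\frac{\delta}{n^k}\Big)^{\frac{2s}{k(2s+d-1)+s}}\Big\}\Big\}.
$$

Equivalently, $\rho=\rho_n(\theta,\delta)$ is the unique solution of

$$
n\rho=R^{d-1}\max\big\{R^\theta,\ \min\{R,(\delta^2/\rho)^{1/(2k)}\}\big\},\qquad R=\rho^{-1/(2s)}. \tag{2}
$$

**Theorem 4.2 (Convergence rate).** Let $\eta>0$. For all $\mathscr D\in\mathfrak D$ and $\lambda,\mu\in(0,1]$,

$$
\mathscr N_2(\lambda,\mu)\le C\lambda^{-\frac{d-1}{2s}-\eta}\Big(\lambda^{-\frac\theta{2s}}+\min\big(\lambda^{-\frac1{2s}},\mu^{-\frac1{2k}}\big)\Big). \tag{3}
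$$

Consequently, with $\lambda=\rho_n(\theta,\delta)$ and $\mu=\lambda/(\lambda+\delta^2)$,

$$
\sup_{f^\star\in\mathscr F(\mathscr D,\delta)}\mathbb E\int_\Omega|\hat f_n-f^\star|^2d\mathbb P_X\le C\,n^\eta\rho_n(\theta,\delta).
$$

The constant $C$ does not depend on $\mathscr D$, $n$ or $\delta$.

The first term of $\rho_n$ dominates when $\delta\le n^{-(s-k\theta)/(2s+d-1+\theta)}$. If $\theta<1$, the gain over the Sobolev rate is polynomial as soon as $\delta\le n^{-a}$ for some $a>(s-k)/(2s+d)$.

### 4.3 Optimality of the exponent

Let $\mathscr M_n(\mathscr D,\delta)$ be the minimax risk over $\mathscr F(\mathscr D,\delta)$ for the uniform design and independent standard Gaussian noise. The estimators may use $\mathscr D$ and $\delta$.

**Theorem 4.3 (Lower bound).** Let $1\le j\le m$ and $0<\theta'\le\min(1,j/(k+\beta_j))$. Assume one of the following:

- (a) $\mathbb K=\mathbb C$, or $j-k$ is odd;
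- (b) $2\le k<m$;
- (c) $k\ge3$ and $\theta'\le(k-2)/(k-1)$.

Then there are an operator $\mathscr D\in\mathfrak D$, independent of $n$ and $\delta$, and a constant $C$ such that, for all large $n$,

$$
\mathscr M_n(\mathscr D,\delta)\ge\frac{\rho_n(\theta',\delta)}{(\log n)^C}.
$$

This holds for all $\delta\ge0$ if $d\ge4$, and for all $\delta\ge n^{-\log n}$ if $d\in\{2,3\}$.

The choice $\theta'=\theta$ is always allowed when $\mathbb K=\mathbb C$. Whenever it is allowed, the two theorems give, in the stated range of $\delta$,

$$
\sup_{\mathscr D\in\mathfrak D}\mathscr M_n(\mathscr D,\delta)=\rho_n(\theta,\delta)\,n^{o(1)}.
$$

The optimality is over the class. A particular operator, such as a uniformly elliptic one, may permit a faster rate.

## 5 Application: the effect of a rough medium

In the table, all coefficients are $C^\beta$ unless stated otherwise. Every exponent is optimal for complex coefficients.

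| Equation | $\theta$ | Shown optimal for real coefficients |
|---|---|---|
| Order $m$, nonvanishing leading part | $\frac m{m+\beta}$ | if $m\ge3$ and $\beta\ge\frac m{m-2}$ |
| Order 2, nonvanishing $C^2$ leading part, bounded lower-order terms | $\frac12$ | yes |
| First order in time, order $m$ in space | $\min(1,\frac m{1+\beta})$ | if $m$ is even |
| Order $k\ge2$ in time, total order $m>k$ (beams, plates) | $\min(1,\frac m{k+\beta})$ | yes |

For $m\ge2$, some $j$ satisfies condition (a). Hence no finite smoothness of the coefficients guarantees that a whole dimension is saved, even for real equations. When $\theta=1$ in a row with a matching lower bound, nothing is saved in the worst case. In particular, the Sobolev exponent of Doumèche et al. (2024a, Proposition 4.4) cannot be improved under boundedness of the coefficients alone, even for evolution equations.

## 6 Conclusion

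The statistical value of a linear physical law depends on the regularity of its coefficients through the exponent $\theta$, and the physics-informed kernel estimator attains the corresponding rate. We leave three questions open. The first is the optimal exponent for real coefficients when Theorem 4.3 does not allow $\theta'=\theta$. For $m=k=2$ and $C^\beta$ coefficients, it lies between $1/(2+\beta)$ and $2/(2+\beta)$. The second is whether exact solutions obey the same lower bound in dimensions two and three. The third is whether the factor $n^\eta$ can be removed.

## Appendix A. Tools from analysis and geometry

The symbol $\lesssim$ hides constants that depend only on the parameters declared fixed.

### A.1 Semiclassical calculus

Write $z=(x,\xi)\in\mathbb R^{2d}$, let $h\in(0,1]$, and let $\mathrm{Op}_h$ be the Weyl quantization. The coherent state at $z$ is

$$
\varphi_z(y)=(\pi h)^{-d/4}e^{i\xi\cdot y/h-|y-x|^2/(2h)} .
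$$

For a finite-rank operator $T$ into $L^2(\mathbb R^d)$ with $\|T\|\le1$, put $W_T(z)=\|T^*\varphi_z\|^2\in[0,1]$. Let $\Gamma_h(z)=(\pi h)^{-d}e^{-|z|^2/h}$. The projection on $\varphi_z$ has Weyl symbol $(2\pi h)^d\Gamma_h(\cdot-z)$.

For $0\le\tau<1/2$, let $S_\tau$ be the class of symbols with $|\partial^\alpha a|\le C_\alpha h^{-\tau|\alpha|}$ for all $\alpha$. We use three standard facts, each uniform over bounded sets of symbols.

**(F1) Composition** (Zworski, 2012, Chapter 4). Operators with symbols in $S_\tau$ are bounded on $L^2$. The symbol $a\#b$ of their product lies in $S_\tau$. It has an expansion in powers of $h^{1-2\tau}$ whose terms are bidifferential expressions, starting with $ab$. The same expansion holds for symbols of polynomial growth.

In particular, commutators have norm $O(h^{1-2\tau})$. Since $\|\mathrm{Op}_h(a)\varphi_z\|^2=((\bar a\#a)*\Gamma_h)(z)$, we also get

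$$
\|(\mathrm{Op}_h(a)-a(z))\varphi_z\|\lesssim h^{1/2-\tau}, \tag{4}
$$

$$
\|\mathrm{Op}_h(a)\mathrm{Op}_h(b)\varphi_z\|=O(h^\infty)\quad\text{if }a=0\text{ on }B(z,h^\tau/2). \tag{5}
$$

**(F2) Trace norm** (Dimassi and Sjöstrand, 1999, Chapter 9). One has $\|\mathrm{Op}_h(a)\|_{\rm tr}\lesssim h^{-d}\sum_{|\alpha|\le2d+1}\|\partial^\alpha a\|_{L^1}$.

Since $\int aW_T=(2\pi h)^d\operatorname{tr}(T^*\mathrm{Op}_h(a*\Gamma_h)T)$, it follows that, for $a$ supported in a fixed ball,

$$
\int aW_T=(2\pi h)^d\operatorname{tr}(T^*\mathrm{Op}_h(a)T)+O(h\|a\|_{C^{2d+3}}). \tag{6}
$$

**(F3) Egorov's theorem** (Zworski, 2012, Theorem 11.1). Let $\Phi$ be the time-one map of a real Hamiltonian $(G_t)_{0\le t\le1}$ that is bounded in $C^\infty$ and supported in a fixed ball. Let $U^*$ be the corresponding unitary propagator. For $a\in S_0$, one has $U\mathrm{Op}_h(a)U^*=\mathrm{Op}_h(a\circ\Phi+hr)$ with $r\in S_0$.

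**Lemma A.1 (Change of variables).** Let $\Phi$ be one of the following maps:

1. a map as in (F3), in which case we set $\vartheta=1$;
2. $z\mapsto z_0+Mz$, where $M$ is diagonal with entries in $(0,1]$ and $M_{ii}M_{d+i,d+i}=\vartheta\ge h$ for all $i\le d$.

Put $h'=h/\vartheta$. There is a unitary $U$ such that, for $a\in S_0$, $U\mathrm{Op}_h(a)U^*=\mathrm{Op}_{h'}(a\circ\Phi+h'r)$ with $r\in S_0$. If $a$ and $a\circ\Phi$ are supported in a fixed ball, then

$$
\int aW_T=\vartheta^d\int(a\circ\Phi)\,W_{UT}+O(h'\|a\|_{C^N}),
$$

where $W_{UT}$ is formed with the parameter $h'$, and $N$ depends only on $d$.

*Proof.* In the second case, $U$ is a phase-space translation followed by a dilation, and $r=0$. Apply (6) on both sides.

In the first case, Duhamel's formula writes $U\mathrm{Op}_h(a)U^*-\mathrm{Op}_h(a\circ\Phi)$ as a time integral of unitary conjugates of

$$
\tfrac ih[\mathrm{Op}_h(G_t),\mathrm{Op}_h(a_t)]-\mathrm{Op}_h(\{G_t,a_t\}),
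$$

where $a_t$ is $a$ transported by the flow. By the composition formula and (F2), this operator has trace norm $O(h^{1-d}\|a\|_{C^N})$. Apply (6) again. ∎

**Lemma A.2 (Straightening).** Write $z=(z_i,w)$, where $z_i$ is one of the $2d$ coordinates. Let $\phi(w)$ be a real polynomial with bounded degree and coefficients. There is a composition $\Phi$ of two maps as in (F3) such that $(z_i-\phi)\circ\Phi=\xi_1$ on $\Phi^{-1}(B(0,2))$.

*Proof.* A symplectic signed permutation of the coordinates reduces the problem to $z_i=\xi_1$. On a fixed ball, this permutation is the flow of a quadratic Hamiltonian that has been cut off far away.

Cut $\phi$ off outside $\{|w|\le2\}$, write $w=(x_1,x',\xi')$, and take $G_t=-x_1\phi(tx_1,x',\xi')$. Along the flow, $x_1$ is constant and $\dot\xi_1=\phi+tx_1\partial_1\phi$. The velocity of $(x',\xi')$ is tangent to the level sets of $\phi(tx_1,\cdot)$. Hence $\xi_1-t\phi(tx_1,x',\xi')$ is conserved. The trajectories ending in $B(0,2)$ stay in a fixed ball, outside which we cut off $G_t$. ∎

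### A.2 Algebraic hypersurfaces

The complexity of a semialgebraic set is the number and degree of the polynomials defining it. If $U$ is semialgebraic, then $\bar U\setminus U$ is semialgebraic, has smaller dimension, and has complexity bounded in terms of that of $U$ (Bochnak et al., 1998, Chapter 2). A semialgebraic set of dimension at most $l$ and bounded complexity, contained in a ball of radius $r_0$, is covered by $O((r_0/r)^l)$ balls of radius $r\le r_0$ (Yomdin and Comte, 2004, Chapter 5).

**Lemma A.3 (Regular part of a hypersurface).** Let $Z=\{G=0\}\subset\mathbb R^\nu$, where $G$ is a real polynomial of bounded degree with $\nabla G\ne0$ on $Z$. Fix $L\ge2$ and let $r>0$. There is a semialgebraic set $Z_0\subset Z$, of bounded complexity and dimension at most $\nu-2$, with the following property. Every $y\in Z$ with $\operatorname{dist}(y,Z_0)\ge r$ lies, for some $i$, on a graph

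$$
\{z_i=\phi(w):|w-w(y)|\le cr\}\subset Z\cap\{\partial_iG\ne0\},
$$

where $|\partial^\alpha\phi|\lesssim r^{1-|\alpha|}$ for $1\le|\alpha|\le L$.

*Proof.* Let $c=1/(4\sqrt\nu)$, $C_1=2$ and $C_{l+1}=3C_l/c$. On $Z\cap\{\partial_iG\neq0\}$, the derivatives $\partial^\alpha\phi$ of the implicit function are rational functions of $z$. Let $U_{i,\alpha}$ be the open subset on which $|\partial^\alpha\phi|<C_{|\alpha|}r^{1-|\alpha|}$. Define $Z_0$ as the union of the sets $\bar U_{i,\alpha}\setminus U_{i,\alpha}$ over all $i$ and $1\le|\alpha|\le L$.

The component $Z_y$ of $y$ in $Z\cap B(y,r)$ is either contained in or disjoint from each $U_{i,\alpha}$. Choose $i$ maximizing $|\partial_iG(y)|$. Then $Z_y\subset U_{i,\alpha}$ for $|\alpha|=1$. Segments of length $cr$ issued from $w(y)$ therefore lift to $Z_y$ without leaving $B(y,3r/4)$. This gives the graph.

Suppose that $Z_y$ is disjoint from some $U_{i,\alpha}$, with $l=|\alpha|\ge2$ minimal. By the mean value theorem, a derivative of $\phi$ of order $l-1$ varies by at least $cC_lr^{2-l}>2C_{l-1}r^{2-l}$. This contradicts the minimality of $l$. ∎

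## Appendix B. A sublevel estimate in phase space

**Proposition B.1 (Mass of approximate solutions).** Fix $q\in[0,1)$, an integer $k\ge1$, constants $M,K\ge1$, and a bounded subset $\mathscr B$ of $S_0$. Let $p,b,e,g_1,\dots,g_k\in\mathscr B$ and $t\ge h^M$. Put

$$
P=\mathrm{Op}_h(p),\qquad P'=[\mathrm{Op}_h(g_1),[\dots,[\mathrm{Op}_h(g_k),P]\dots]].
$$

Let $T$ have finite rank and norm at most one, and assume that

$$
\|PT\|\le Kt,\qquad\|\mathrm{Op}_h(b)P'-t\,\mathrm{Op}_h(e)\|\le Kth. \tag{7}
$$

Then $\int_EW_T\lesssim h^q$, where $E=\{|z|\le K:\ |e(z)|\ge1/K\}$.

*Proof.* Let $\mathsf S(q)$ be the statement for all $M$, $K$ and $\mathscr B$. Since $W_T\le1$, $\mathsf S(0)$ is true. We prove that $\mathsf S(q)$ implies $\mathsf S(q+c_d(1-q)^3)$ for some $c_d>0$ depending only on $d$. Iterating this implication reaches every $q<1$.

We may assume that $h$ is small. Put $\nu=2d$ and $u=1-q$. Let $\tau\in(0,1/8]$, to be chosen in Step 5, and define three scales $r_2\ll r_1\ll r_0$ by

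$$
r_2=h^\tau,\qquad r_1=r_2^{u/8},\qquad r_0=r_1^{u/2}.
$$

Cover $E$ by $O(r_0^{-\nu})$ cubes of side $r_0$. For each cube, let $F$ be the Taylor polynomial of $p$ at its center, of a fixed degree $N_1$ such that $r_0^{N_1+1}\le h^{M+1}$. On the doubled cube,

$$
|\partial^\alpha(p-F)|\lesssim h^{M+1}r_2^{-|\alpha|}\quad\text{for all }\alpha.
$$

**Step 1: The symbol is not small on a whole ball.** Let $z\in E$ belong to the cube, and put $S=\max_{\bar B(z,r_2)}|F|$. Let $\chi\in S_\tau$ be supported in $B(z,r_2)$ and equal to one on $B(z,r_2/2)$. By equivalence of norms on polynomials, $\chi p/(S+h^{M+1})$ is bounded in $S_\tau$.

The second bound in (7), together with (4), gives $\|P'^*\mathrm{Op}_h(b)^*\varphi_z\|\gtrsim t$. Split $p=\chi p+(1-\chi)p$ inside $P'$. The first part contributes $O(h^{1-2\tau}(S+h^{M+1}))$, because of the innermost commutator. The second contributes $O(h^\infty)$, by expanding the commutators and using (5). Since $t\ge h^M$, we conclude that

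$$
h^M\le t\lesssim h^{1-2\tau}S. \tag{8}
$$

**Step 2: Points away from the level sets.** For each dyadic number $2^l$ between $h^M$ and the supremum of $|F|$ on the doubled cube, choose $c_l\in(2^l,2^{l+1})$ such that $c_l^2$ is a regular value of $|F|^2$. This gives $O(\log(1/h))$ smooth algebraic hypersurfaces $\{|F|^2=c_l^2\}$ per cube.

Suppose that $\bar B(z,r_2)$ meets none of them. By (8), one of the $c_l$ lies in $(S/4,S)$. Hence $|F(z)|\ge S/4$ and $|p(z)|\gtrsim S$. By (4) and (5),

$$
\|(P^*-\overline{p(z)})\varphi_z\|\lesssim Sh^{1/2-\tau}.
$$

Applying $T^*$ and using (7) gives $S\|T^*\varphi_z\|\lesssim t+Sh^{1/2-\tau}$. By (8), $W_T(z)\lesssim h^{1-2\tau}$.

It remains to treat the points of $E$ within distance $r_2$ of a hypersurface of their cube. We bound the contribution of one hypersurface per cube and multiply by $\log(1/h)$ at the end. Apply Lemma A.3 with $r=r_1$ and with a fixed $L$ such that $r_1^{L+1}\le r_2$.

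In the next two steps we use Lemma A.1, with total factor $\vartheta\ge r_2^2$. The new parameter satisfies $h\le h'\le h^{1/2}$, so $t\ge h'^{2M}$. The bounds (7) are preserved by unitary conjugation, and the new symbols are bounded in $S_0$. Each time, we first magnify a small ball meeting $E$, so the new symbol $e$ is bounded away from zero on every fixed ball. Thus $\mathsf S(q)$ applies in the new variables. Each use of Lemma A.1 costs an error $O(h^{1-C\tau})$, and there are $O(h^{-C\tau})$ uses, with $C$ depending only on $d$. We collect these errors in Step 5.

**Step 3: The singular part.** Over all cubes, the $2r_1$-neighborhoods of the sets $Z_0$ are covered by $O(r_0^{-2}r_1^{2-\nu})$ balls of radius $3r_1$. Magnify each ball meeting $E$ isotropically, with $\vartheta=r_1^2$. By $\mathsf S(q)$, its mass is $O(r_1^\nu(h/r_1^2)^q)$. The total is at most a constant times

$$
r_0^{-2}r_1^{2u}h^q=r_1^uh^q .
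$$

**Step 4: The regular part.** For each coordinate $z_i$, divide $w$-space into cubes of side $r_1^2$. Above such a cube, two graphs given by Lemma A.3 either coincide or are disjoint, so their number is at most the degree of the hypersurface. This leaves $O(r_1^{-2\nu})$ pieces of graph in total.

On each piece, replace $\phi$ by its Taylor polynomial of degree $L-1$. The error is $O(r_1^{1-L}r_1^{2L})=O(r_2)$. Magnify isotropically a ball of radius $Cr_1^2$ centered on the piece, so that $\vartheta\asymp r_1^4$. The polynomial now has bounded coefficients, and the $r_2$-neighborhood of the piece is contained in

$$
\{|z|\le1,\ |z_i-\phi(w)|\le\omega\},\qquad\omega\asymp r_2/r_1^2 .
$$

Majorize the indicator of this set by a smooth cutoff at scale $\omega$, and apply Lemma A.2. The transported cutoff is supported in $\{|z|\le C,\ |\xi_1|\le2\omega\}$.

Cover this slab by $O(\omega^{1-d})$ boxes with sides $1$ in $x_1$, $\omega$ in $\xi_1$, and $\sqrt\omega$ in the other coordinates. Each box is the image of a unit cube under a map of the second type in Lemma A.1, with $\vartheta=\omega$. By $\mathsf S(q)$, the mass of the neighborhood of one piece, in the original variables, is at most a constant times

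$$
r_1^{2\nu}\,\omega^{1-d}\,\omega^d\Big(\frac h{r_1^4\omega}\Big)^q .
$$

The sum over all pieces is $O(r_2^ur_1^{-4}h^q)=O(r_2^{u/2}h^q)$.

**Step 5: Conclusion.** We have shown that

$$
\int_EW_T\lesssim\log(1/h)\big(h^{1-C_d\tau}+h^{q+\tau u^2/8}\big),
$$

with $C_d\ge4$ depending only on $d$. The choice $\tau=u/(2C_d)$ gives $\mathsf S(q+u^3/(32C_d))$. ∎

## Appendix C. From phase space to convergence rates

### C.1 Proof of Theorem 3.2

**Step 1: Reductions.** Complexifying if necessary, we take $\mathbb K=\mathbb C$. It suffices to treat a finite-dimensional $V$, with $L^2$-orthonormal basis $(f_l)$. The Gagliardo–Nirenberg inequalities give $\|f\|_{H^j}\lesssim R^j\|f\|$ for $j\le s$, and $\|f\|_\infty^2\lesssim R^d\|f\|^2$, for all $f\in V$. Hence

$$
\sum_l|f_l(x)|^2\lesssim R^d. \tag{9}
$$

Integrating (9) proves the theorem if $\theta=1$ or $\Lambda\ge R$. Otherwise we increase $\Lambda$, if necessary, so that $R^\theta\le\Lambda\le R$. Then $\beta_k>0$, and

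$$
\Lambda^{-\beta_j}R^j\le\Lambda^k\qquad(0\le j\le m). \tag{10}
$$

Let $\Omega_R=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>1/R\}$. A boundary layer of width $r$ has volume $O(r)$, so (9) gives

$$
\dim V\le\int_{\Omega_R}\sum_l|f_l|^2+CR^{d-1}.
$$

**Step 2: Localization.** Put $\ell(x)=c\min(1/\Lambda,\operatorname{dist}(x,\partial\Omega))$, with $c\le1/10$ small. Choose a maximal family of points $x_i\in\Omega_R$ such that the balls $B(x_i,\ell_i/4)$ are disjoint, where $\ell_i=\ell(x_i)$. The balls $B_i=B(x_i,\ell_i)$ cover $\Omega_R$. The doubled balls $2B_i$ lie in $\Omega$ and have bounded overlap. Moreover,

$$
\sum_i\ell_i^{d-1}\lesssim\int_{\Omega_{2R}}\frac{dx}{\ell(x)}\lesssim\Lambda+\log(2R). \tag{11}
$$

Let $\chi_1,\chi_2\in C_c^\infty(B(0,2))$ take values in $[0,1]$, with $\chi_1=1$ on $B(0,1)$ and $\chi_2=1$ near the support of $\chi_1$. For a large constant $L$, set

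$$
h_i=\frac1{LR\ell_i}\le\frac1{cL},\qquad T_if(y)=\ell_i^{d/2}\chi_2(y)f(x_i+\ell_iy).
$$

Each $T_i:V\to L^2(\mathbb R^d)$ has norm at most one.

For $v\in H^1(\mathbb R^d)$, consider the density $(2\pi h)^{-d}|\langle v,\varphi_{(y,\xi)}\rangle|^2$. Its $y$-marginal is $|v|^2$ convolved with a Gaussian of covariance $(h/2)I$. Its second moment in $\xi$ is $\|h\nabla v\|^2+\frac{dh}2\|v\|^2$. Writing $Q=\{|y|\le1,|\xi|\le1\}$, Markov's inequality therefore gives

$$
\sum_l\|f_l\|_{L^2(B_i)}^2\lesssim h_i^{-d}\int_QW_{T_i}+\sum_l\Big(\frac{\|\nabla f_l\|^2_{L^2(2B_i)}}{(LR)^2}+h_i\|f_l\|^2_{L^2(2B_i)}\Big),
$$

with a constant independent of $L$. Summed over $i$, the last term is $O(\dim V/L)$. We fix $L$ large enough to absorb it, and obtain

$$
\dim V\lesssim R^{d-1}+\sum_ih_i^{-d}\int_QW_{T_i}. \tag{12}
$$

**Step 3: The local estimate.** Drop the index $i$, and assume $\eta<1$. We claim that

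$$
\int_QW_T\lesssim R^\eta h. \tag{13}
$$

This is immediate if $h>(LR)^{-\eta}$, or if $h$ is bounded below. Assume that neither holds.

Let $\tilde p_\alpha(y)$ be the Taylor polynomial of $p_\alpha$ at $x_i$ of degree $\lceil\beta_{|\alpha|}\rceil-1$, evaluated at $x_i+\ell y$. It is zero when $\beta_{|\alpha|}=0$. Put

$$
P_0=\sum_\alpha(LR)^{|\alpha|-m}\tilde p_\alpha(y)(h\partial_y)^\alpha,\qquad P=\chi_2(-ih\partial_y)\,\chi_1(y)P_0,\qquad t=h^k(LR)^{k-m}.
$$

The symbol of $P$ is bounded in $S_0$, and $t\ge h^{k+(m-k)/\eta}$. Since $\partial_x=LR\,h\partial_y$, Taylor's formula and (10) give

$$
\|PT\|\lesssim(LR)^{-m}\Big(\Lambda^k+\sum_j\ell^{\beta_j}R^j\Big)\lesssim(LR)^{-m}\ell^{-k}=t .
$$

Choose an extremal $\gamma$ with $|\gamma|=k$ and $|p_\gamma(x_i)|\ge1$. If $c$ is small, then $|\tilde p_\gamma|\ge1/2$ on the unit ball. Let $g_1,\dots,g_k$ be the functions $\chi_2(y)y_j$, the $j$th being repeated $\gamma_j$ times. Because $\gamma$ is extremal, the iterated commutator of these functions with $\chi_1P_0$ is exactly multiplication by $(-1)^k\gamma!\,t\,\chi_1\tilde p_\gamma$.

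Take $b=\chi_1(\xi)$. Its support is disjoint from that of $1-\chi_2(\xi)$, so (F1) gives

$$
\mathrm{Op}_h(b)P'=t\,\mathrm{Op}_h(e)+O(h^\infty),\qquad e=(-1)^k\gamma!\,\chi_1(\xi)\#(\chi_1\tilde p_\gamma)(y).
$$

Thus (7) holds, and $|e|\ge1/4$ on $Q$. Proposition B.1 yields $\int_QW_T\lesssim h^{1-\eta}\lesssim R^\eta h$, which is (13).

Combining (11), (12) and (13) gives $\dim V\lesssim R^{d-1+\eta}(\Lambda+\log(2R))$. The theorem follows because $\eta$ is arbitrary. ∎

### C.2 Proof of Proposition 4.1

Let $\mathscr H$ be $H^s(\Omega)$ with squared norm $\lambda\|f\|_{H^s}^2+\mu\|\mathscr Df\|^2$. By the Sobolev embedding, evaluation at $x$ is represented by some $k_x\in\mathscr H$ with $\|k_x\|_{\mathscr H}^2\le c/\lambda\le cn$. Put

$$
\Sigma=\mathbb E\,k_X\otimes k_X,\qquad\hat\Sigma=\frac1n\sum_{i=1}^nk_{X_i}\otimes k_{X_i},\qquad G=(\hat\Sigma+1)^{-1}.
$$

The nonzero eigenvalues of $\Sigma$ are the $a_i$. Since $\hat f_n-f^\star=-Gf^\star+\frac1n\sum_i\varepsilon_iGk_{X_i}$, the risk is at most

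$$
\langle f^\star,\mathbb E[G\Sigma G]f^\star\rangle_{\mathscr H}+\frac{\sigma^2}n\operatorname{tr}\big(\Sigma\,\mathbb E[G\hat\Sigma G]\big). \tag{14}
$$

Following Mourtada and Rosasco (2022), add an independent point $X_0$. Set $\Sigma'=\hat\Sigma+k_{X_0}\otimes k_{X_0}/n$ and $G'=(\Sigma'+1)^{-1}\preceq G$. The Sherman–Morrison formula gives

$$
Gk_{X_0}=(1+\langle k_{X_0},Gk_{X_0}\rangle/n)\,G'k_{X_0}.
$$

By exchangeability of the $n+1$ points,

$$
\mathbb E[G\Sigma G]\preceq(1+c)^2\,\mathbb E[G'\Sigma'G']\preceq(1+c)^2\,\mathbb EG .
$$

As $G\preceq1$, this bounds the first term of (14). It also gives $\mathbb E[G(\Sigma+1)G]\preceq B\,\mathbb EG$, with $B=1+(1+c)^2$. Taking expectations in

$$
\big(G-B(\Sigma+1)^{-1}\big)(\Sigma+1)\big(G-B(\Sigma+1)^{-1}\big)\succeq0
$$

then shows that $\mathbb EG\preceq B(\Sigma+1)^{-1}$.

Finally, $G\hat\Sigma G\preceq G$ and $G\hat\Sigma G\preceq\hat\Sigma$. So $\mathbb E[G\hat\Sigma G]$ is dominated both by $B(\Sigma+1)^{-1}$ and by $\Sigma$. Computed in an eigenbasis of $\Sigma$, the trace in (14) is at most $\sum_i\min(B,a_i^2)\le B\mathscr N_2(\lambda,\mu)$. ∎

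### C.3 Proof of Theorem 4.2

Let $t\ge1$ and $\eta<1$. On the span of the eigenvectors of $\Sigma$ with $a_i\ge1/t$, we have $\|f\|_{\mathscr H}^2\le\kappa t\|f\|^2$. Theorem 3.2 applies to this span with $R=(\kappa t/\lambda)^{1/(2s)}$ and $\Lambda=(\kappa t/\mu)^{1/(2k)}$.

Since $\frac{d-1+\eta}{2s}+\frac1{2k}\le\frac32$, the number $\#\{i:a_i\ge1/t\}$ is at most $t^{3/2}$ times the right-hand side of (3). Inequality (3) now follows from

$$
\mathscr N_2(\lambda,\mu)=\int_1^\infty2t^{-3}\,\#\{i:a_i\ge1/t\}\,dt .
$$

Let $\lambda=\rho=\rho_n(\theta,\delta)$, which lies in $[1/n,1]$. The chosen $\mu$ satisfies $\mu\delta^2\le\rho$ and $\mu^{-1/(2k)}\le1+(\delta^2/\rho)^{1/(2k)}$. By (2) and (3), $\mathscr N_2(\lambda,\mu)\lesssim n^{1+\eta}\rho$. Proposition 4.1 concludes the proof. ∎

## Appendix D. The lower bound

### D.1 A localized approximate solution

In cases (b) and (c) of Theorem 4.3, we may assume that $j-k$ is even. Consider the symbol $p(y,\xi)=H(\xi)+c_0y_1\xi_2^j$, where

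| Case | $H(\xi)$ | $c_0$ |
|---|---|---|
| (a) | $\xi_1^k-\xi_2^k$ | $-i$ |
| (b) | $\xi_1^k-\xi_2^k+i(\xi_1-\xi_2)\xi_2^{k}$ | $1$ |
| (c) | $\xi_1^k-\xi_2^k+i(\xi_1-\xi_2)\xi_2^{k-2}$ | $1$ |

Let $P_h=i^kp(y,-ih\partial_y)$. Its coefficients lie in $\mathbb K$, it differentiates only in $y_1$ and $y_2$, and it has no term of order zero. The multi-index $(k,0,\dots,0)$ is extremal for it.

**Lemma D.1 (Approximate solution).** For small $h$, there is a smooth $\mathbb K$-valued function $u_0(y_1,y_2)$, supported in the disc of radius $1/4$, such that $\|u_0\|=1$, $\|u_0\|_{H^s}\lesssim h^{-s}$, and $\|P_hu_0\|_{C^N}\le C_Ne^{-c/h}$ for every $N$.

*Proof.* Near $\xi^0=(1,1)$, define the analytic function

$$
\Psi(\xi)=\frac1{c_0\xi_2^j}\int_{\xi_2}^{\xi_1}H(t,\xi_2)\,dt+i(\xi_2-1)^2 .
$$

The polynomial $H$ vanishes on the diagonal, and $\operatorname{Im}(\partial_1H(\xi^0)/c_0)>0$. Hence $\Psi$ and $\nabla\Psi$ vanish at $\xi^0$, and $\operatorname{Im}\Psi\asymp|\xi-\xi^0|^2$ in a neighborhood of $\xi^0$. Let $\chi_0$ be a cutoff supported in that neighborhood and equal to one near $\xi^0$. Put

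$$
v(y)=\int\chi_0(\xi)e^{i(y\cdot\xi+\Psi(\xi))/h}d\xi .
$$

Multiplication by $y_1$ acts as $ih\partial_{\xi_1}$ on $\chi_0e^{i\Psi/h}$, and $H-c_0\xi_2^j\partial_1\Psi=0$. So $P_hv$ involves only $\partial_1\chi_0$, and is $O(e^{-c/h})$ together with its derivatives. Plancherel's theorem gives

$$
\|v\|\asymp h^{3/2},\qquad\|v\|_{H^s}\lesssim h^{-s}\|v\|,\qquad\||y|v\|\lesssim\sqrt h\,\|v\|.
$$

For $1/8\le|y|\le1$, deform the contour to $\xi+i\epsilon\chi_1(\xi)y$. Here $0\le\chi_1\le1$ equals one near $\xi^0$ and is supported in the interior of $\{\chi_0=1\}$. For small fixed $\epsilon$, Taylor's formula bounds the imaginary part of the phase from below by

$$
\tfrac12\epsilon\chi_1|y|^2+c|\xi-\xi^0|^2\ge c'>0.
$$

Thus $v$ and its derivatives are exponentially small on this annulus. Cut $v$ off between the radii $1/8$ and $1/4$. If $\mathbb K=\mathbb R$, keep the real or the imaginary part, whichever has larger norm. Normalizing gives $u_0$. ∎

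If $d=2$, set $u=u_0$. If $d\ge3$, write $z=(y_3,\dots,y_d)$ and set $u=u_0\,\chi(z)$, where $\chi(z)=\exp(-1/(1-16|z|^2))$ for $|z|<1/4$ and $\chi(z)=0$ otherwise. The function $u$ is supported in $B(0,1/2)$.

### D.2 An exact solution

**Lemma D.2 (Exact solution).** Let $d\ge4$ and fix $N$. For small $h$, there are a differential operator $E_h$ and a smooth function $\tilde u$, both $\mathbb K$-valued and supported in the closed unit ball, such that

$$
(P_h+E_h)\tilde u=0,\qquad\|\tilde u\|\asymp1,\qquad\|\tilde u\|_{H^s}\lesssim h^{-s}.
$$

The operator $E_h$ differentiates only in $y_3$ and $y_4$. It has order at most two, and at most one if $\mathbb K=\mathbb C$. The derivatives of its coefficients up to order $N$ are bounded by $\exp(-h^{-1/2})$.

Each of the conditions (a)–(c) forces $m\ge2$ when $\mathbb K=\mathbb R$, so $E_h$ always has order at most $m$.

*Proof.* We first build a compactly supported exact solution $w$ that equals $y_3$ on $B(0,1/2)$. We then use it to absorb $P_hu$. Put $J=4h^{-1/2}$.

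**Step 1: The cascade.** Let $\varrho\ge0$ be smooth on the open unit ball, zero on $B(0,1/2)$, and equal to $1/(1-|y|^2)$ near the sphere. Let $B$ be a large constant. Take a smooth $g$ with $g(t)=-Bt^2$ on $[0,1]$ and $g(t)=t$ for $t\ge2$. For $l\ge0$, set

$$
a_l(t)=\exp\big(-(J+t)(g(t)+B(t-l)^2)\big),\qquad\omega_l=e^{J+l}.
$$

Note that $a_0=1$ on $[0,1]$. Let $\pi(l)=4$ for odd $l$ and $\pi(l)=3$ for even $l$. Define

$$
w_0=y_3,\qquad w_l=a_l(\varrho)\,e^{i\omega_ly_{\pi(l)}}\quad(l\ge1),\qquad w=\sum_{l\ge0}\zeta(\varrho-l)\,w_l,
$$

where $\zeta\in C_c^\infty(-0.9,0.9)$ is real and equals one on $[-0.8,0.8]$. If $\mathbb K=\mathbb R$, replace $w$ by its real part. The operators below are then real, so they annihilate $\operatorname{Re}w_l$ whenever they annihilate $w_l$.

We have $w=y_3$ where $\varrho\le0.1$. For $t\ge2$, we have $a_l(t)\le e^{-(J+t)t}$. Hence $w$ extends smoothly by zero, and $\|w\|_{H^s}\le e^{C_0J}$ for a constant $C_0>0$.

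Call a function on $\{|\varrho-l|<1\}$ *moderate* if each of its derivatives is bounded by a constant times a power of $J+l$. The logarithmic derivatives of $a_l(\varrho)$ are moderate. Since $P_h$ does not differentiate in $y_3$ or $y_4$, the ratio $P_hw_l/w_l$ is moderate for $l\ge1$, and $P_hw_0=0$.

**Step 2: Zones with two modes.** On $\{l+0.2<\varrho<l+0.8\}$, only $w_l$ and $w_{l+1}$ are present, and their cutoffs equal one. We look for

$$
E=\sum_{l'\in\{l,l+1\}\setminus\{0\}}\big(c_{l'}\,\omega_{l'}^{-1}\partial_{\pi(l')}+c'_{l'}\,\omega_{l'}^{-2}\partial^2_{\pi(l')}\big)
$$

such that $Ew_{l'}/w_{l'}=-P_hw_{l'}/w_{l'}$ for each of these $l'$. The unknown functions are real if $\mathbb K=\mathbb R$. If $\mathbb K=\mathbb C$, we take $c'_{l'}=0$ and $c_{l'}$ complex.

The left-hand side equals $ic_{l'}-c'_{l'}$, plus a linear form in the unknowns whose coefficients are $\omega_l^{-1}$ times moderate functions. For large $J$, the system is therefore invertible and its solution is moderate. When $l=0$, $E$ involves only $\partial_4$ and also annihilates $w_0$. In all cases $(P_h+E)w=0$ on the zone.

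**Step 3: Zones with one dominant mode.** On $\{|\varrho-l|<1/4\}$, we have $a_{l\pm1}/a_l\le e^{-B(J+\varrho)/2}$. Construct $E$ as in Step 2 for $w_l$ alone, with $E=0$ if $l=0$. The residual $f=(P_h+E)w$ comes only from the neighboring modes. Replace $E$ by

$$
E-f\,\frac{\bar w+\overline{\partial_3w}\,\partial_3+\overline{\partial_4w}\,\partial_4}{|w|^2+|\partial_3w|^2+|\partial_4w|^2}.
$$

Then $(P_h+E)w=0$.

The denominator is at least $c\,a_l(\varrho)^2$. For $l=0$, this holds because $\partial_3w$ is close to one. For $l\ge1$, it holds because the sine and cosine of $\omega_ly_{\pi(l)}$ are not small together. The derivatives of the added coefficients up to order $N$ are consequently $O(e^{-B(J+l)/2}\omega_l^{C})$, with an exponent $C$ depending only on $N$ and $m$. We fix $B\ge2C+2$, so that they are $O(\omega_l^{-1})$. They vanish where $\varrho\le0.1$.

The zones of Steps 2 and 3 cover the open ball. Gluing the operators with a partition of unity in $\varrho$ gives an operator $E$ such that $(P_h+E)w=0$ and $E=0$ on $B(0,1/2)$. For large $J$, the derivatives of its coefficients up to order $N$ are bounded by $e^{-(J+\varrho)/2}$. The coefficients thus extend by zero as $N$ times continuously differentiable functions.

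**Step 4: Absorbing the residual.** Let $\epsilon=e^{-2C_0J}$ and $\tilde u=u+\epsilon w$. The operator $Q=\chi\partial_3-\partial_3\chi$ annihilates $u$. On $\{|z|<1/4\}$, it satisfies $Qy_3=\chi\,\upsilon$, where

$$
\upsilon=1+\frac{32y_3^2}{(1-16|z|^2)^2}\ge1.
$$

Put $E'=-\frac{P_hu_0}{\epsilon\,\upsilon}\,Q$. Its coefficients are smooth and supported in $B(0,1/2)$, and their derivatives are $O(e^{2C_0J-c/h})$. Since $w=y_3$ on that ball, $E'\tilde u=-P_hu$. Also $Eu=0$. Hence $E_h=E+E'$ has the required properties. ∎

### D.3 Proof of Theorem 4.3

**Step 1: A testing bound.** Let $v_1,\dots,v_I$ have disjoint supports and unit $L^2$ norms, with $\|v_i\|_{H^s}\lesssim R^s$ and $\|\mathscr Dv_i\|\lesssim\delta R^s$. Take $a^2=c\min(1/n,R^{-2s}/I)$ with $c$ small. The functions $a\sum_i\omega_iv_i$, $\omega\in\{0,1\}^I$, belong to $\mathscr F(\mathscr D,\delta)$. Changing one $\omega_i$ changes the law of the sample by $O(na^2)$ in Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives

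$$
\mathscr M_n(\mathscr D,\delta)\gtrsim Ia^2\gtrsim\min(I/n,R^{-2s}). \tag{15}
$$

**Step 2: The operator.** Fix an integer $N\ge\max_i\beta_i$. For $l\ge l_0$, set

$$
R_l=2^l,\qquad\Lambda_l=R_l^{\theta'}\,l^{-2N-2},\qquad h_l=l^{-3}.
$$

Choose disjoint cubes $Q_l\subset\Omega$ with sides of order $l^{-2}$, and a further fixed cube $Q_*\subset\Omega$ disjoint from them. Let $\psi_l$ be a cutoff supported in $Q_l$, equal to one on the concentric cube of half the size, with $\|\psi_l\|_{C^N}\lesssim l^{2N}$.

Use the variables $y=(h_l\Lambda_lx_1,h_lR_lx_2,\dots,h_lR_lx_d)$. In $P_{h_l}$, replace the factor $y_1$ by a fixed smooth real $4$-periodic function that equals $y_1$ on $[-1,1]$. Call the resulting operator $\tilde P_l$, and define

$$
\mathscr D=\partial_{x_1}^k+\sum_{l\ge l_0}\psi_l\,\big(\Lambda_l^k\tilde P_l-\partial_{x_1}^k\big).
$$

A monomial $\xi_1^a\xi_2^b$ of the symbol produces $\Lambda_l^{k-a}R_l^{-b}\partial_{x_1}^a\partial_{x_2}^b$, up to a factor of modulus one. The monomial $\xi_1^k$ cancels against $\partial_{x_1}^k$. The other monomials of $H$ give constants of modulus at most $l^{-2N-2}$. In case (c), this is where $\theta'\le(k-2)/(k-1)$ is used. The variable coefficient multiplies $\partial_{x_2}^j$, and its $C^{\beta_j}$ norm is

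$$
O(\Lambda_l^{k+\beta_j}R_l^{-j})=O(l^{-2N-2}).
$$

After multiplication by $\psi_l$, all these norms are $O(l^{-2})$.

Call *cells* the sets $\{y\in4\mathbf n+[-1,1]^d\}$, $\mathbf n\in\mathbb Z^d$, that are contained in $\{\psi_l=1\}$. If $d\ge4$, add to $\mathscr D$ a translate of $\Lambda_l^kE_{h_l}$ on each cell. At level $l$, these additions have $C^N$ norm $O(R_l^{k+N}e^{-l^{3/2}})$.

The coefficient of $\partial_{x_1}^k$ remains equal to one, and its multi-index remains extremal. The norms of the other coefficients are summable over $l$. Hence $\mathscr D\in\mathfrak D$ if $l_0$ is large.

**Step 3: The first term of the rate.** At level $l$, there are at least $R_l^{d-1+\theta'}l^{-C}$ cells. Each carries a normalized copy $v$ of $u$ if $d\le3$, or of $\tilde u$ if $d\ge4$. Since $\Lambda_l\le R_l$,

$$
\|v\|_{H^s}\lesssim(h_lR_l)^sh_l^{-s}=R_l^s.
$$

Moreover, $\mathscr Dv=0$ if $d\ge4$, and $\|\mathscr Dv\|\lesssim R_l^ke^{-cl^3}$ otherwise.

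Choose $l$ such that $R_l\asymp n^{1/(2s+d-1+\theta')}$. For large $n$, the last bound is below $n^{-\log n}$. Inequality (15) then gives, in the stated range of $\delta$,

$$
\mathscr M_n(\mathscr D,\delta)\gtrsim n^{-2s/(2s+d-1+\theta')}(\log n)^{-C}.
$$

**Step 4: The second term of the rate.** Suppose that $\rho=\rho_n(\theta',\delta)$ exceeds its first term. Put $R=\rho^{-1/(2s)}$ and $\Lambda=\min(R,(\delta^2/\rho)^{1/(2k)})$. By (2), $\Lambda\ge1$ and $n\rho=R^{d-1}\Lambda$.

On $Q_*$, we have $\mathscr D=\partial_{x_1}^k$. Place there $I\asymp R^{d-1}\Lambda$ disjoint normalized bumps, of width of order $1/\Lambda$ in $x_1$ and $1/R$ in the other variables. They satisfy $\|v_i\|_{H^s}\lesssim R^s$ and $\|\mathscr Dv_i\|\lesssim\Lambda^k\le\delta R^s$. By (15), $\mathscr M_n(\mathscr D,\delta)\gtrsim\rho$. ∎
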